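\documentclass[12pt]{article}

\title{Instance-optimal computation of quantile sets\\ for bivariate ordered data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cb}[1]{\left\{ #1 \right\}}
\newcommand{\pend}{\hfill $\square$ \medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Int}{{\rm int\,}}
\newcommand{\Ent}{\mathcal{H}}
\DeclareMathOperator{\exc}{exc}

\begin{document}
\maketitle

\begin{abstract}
The complexity of computing a lower cone quantile is determined, up to a constant factor, for each individual bivariate data set in general position and each level. An entropy $\Ent$ is assigned to the $N$ data points and the level $K$, and a randomized algorithm is given which always returns the exact quantile set and takes expected time $O(N+\Ent)$. Every error-free algorithm based on multilinear tests needs $\Omega(N+\Ent)$ expected steps on a random ordering of the same data, even if it is designed for them. As a consequence, a quantile set or a Tukey depth region with $h$ edges can be computed in expected time $O(N\log h+\min\{N,hK\}\log K)$. Examples show that this is sharp for quantile sets with $K\le N/2$, and that for normal samples the complexity drops from $N\log N$ to $N$ above the median.
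\end{abstract}

\section{Introduction}

An algorithm is given which computes the lower cone quantiles of bivariate data as fast as each particular data set permits. These quantiles were introduced by Hamel and Kostner \cite{HK18}. They are convex sets which take a vector order into account, and they include Tukey's depth regions as a special case. Throughout, $N$ is the number of data points, $K=\lceil Np\rceil$ is the level of the $p$-quantile and $h$ is the number of its edges.

In \cite{HK22}, the same authors proved that a bivariate quantile set is found by finitely many rotation steps, each of which sorts the data. No bound on the running time is stated there. L\"ohne and Wei{\ss}ing \cite{LW23} obtained a finite representation in any dimension from a vector linear program.

More is known about planar Tukey regions. The method of \cite{RR96} takes time $O(N^2\log N)$ for one region, and all regions can be found in time $O(N^2)$ \cite{Miller03}. Matou\v{s}ek \cite{Mat91} computed one region in time $O(N\log^4N)$ via the convex hull of a level in an arrangement of lines, which is also the problem behind cone quantiles. The best published bound we know for general $K$ is the expected time $O(N\log^2N)$ of Chan, Har-Peled and Jones \cite{CHJ22}. For small $K$, one may construct the first $K$ levels in time $O(N\log N+NK)$ \cite{ERK96}, or first reduce the data by output-sensitive peeling \cite{Nie96}. Adaptive algorithms for the depth of a single point are given in \cite{BCILM08}.

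For $K=1$, the problem is the construction of a convex hull. Here, the bound $O(N\log h)$ is due to Kirkpatrick and Seidel \cite{KS86}. Afshani, Barbay and Chan \cite{ABC17} proved the stronger statement that one algorithm is \emph{instance-optimal}: on every point set, presented in random order, it is within a constant factor of every multilinear decision tree.

The main result of this paper, Theorem \ref{ThmMain}, establishes instance optimality for cone quantiles at all levels. The running time is never more than $O(N\log N)$ and may be linear. It is $O(N\log h)$ whenever $K\le N^{1-\eps}$ for a fixed $\eps>0$, and this bound also holds for Tukey regions. The new difficulty for $K>1$ lies in the points outside the quantile set. They must be counted in all supporting halfspaces, and the necessary precision depends on the unknown quantile set itself.

The notion of optimality, the part of the entropy which concerns interior points, and the use of partition trees for both bounds are taken from \cite{ABC17}. The tree is a variant of Willard's \cite{Wil82}, and enclosing an order statistic between two sample values goes back to \cite{FR75}.

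Section \ref{SecLines} translates the order into the language of lines. The entropy and the main theorem can be found in Section \ref{SecEntropy}. Section \ref{SecAlg} contains the algorithms, the lower bound and the application to Tukey regions. Two examples follow in Section \ref{SecEx}.

\section{Vector preorders and lines in two dimensions}
\label{SecLines}

As in \cite{HK22}, the order is given by a cone $C\subseteq\R^2$ with two linearly independent generators. Its dual cone $C^+=\cb{w \mid \forall z\in C\colon w^\top z\ge0}$ has two linearly independent generators $v^1,v^2$. Set
\[
w(s)=(1-s)v^1+sv^2,\qquad \ell_z(s)=w(s)^\top z\qquad (s\in[0,1],\ z\in\R^2).
\]
The map $z\mapsto\ell_z$ is a linear bijection from $\R^2$ onto the affine functions of $s$. These functions are called \emph{lines}, and a data point is identified with its line. To avoid confusion, straight lines in the data plane are called \emph{hyperplanes}. Examples are
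\[
\Lambda(s,y)=\cb{z\in\R^2\mid \ell_z(s)=y}
\]
and the set of all $z$ for which $\ell_z$ has a prescribed slope.

Let $X\subseteq\R^2$ be a set of $N\ge3$ data points. Fix an open axis-parallel rectangle $\Delta_0\supseteq X$ and a number $M$ such that $|\ell_z|<M$ on $[0,1]$ for all $z\in\Delta_0$. For $L\subseteq X$, the \emph{level} $f_{L,k}(s)$ is the $k$-th smallest of the values $\ell(s)$, $\ell\in L$. We put $f_{L,k}=-M$ for $k\le0$ and $f_{L,k}=M$ for $k>\#L$.

The \emph{concave majorant} of finitely many continuous piecewise affine functions on closed intervals is the least concave function which lies above all of them. Its \emph{vertices} are the breakpoints and the two endpoints of its graph. Each vertex lies on the graph of one of the given functions. We shall often use that $\ell-G$ is convex for a line $\ell$ and a concave function $G$, so that $\{\ell\le G\}$ and $\{\ell<G\}$ are intervals.

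\medskip
{\bf Standing assumption.} The data are in general position: no three points are collinear, and no two have the same scalar product with $v^1$ or with $v^2$. Thus, no three data lines have a common point, and no two meet over $s=0$ or $s=1$.

\medskip
Running times refer to the real RAM, and $\log$ denotes the binary logarithm.

\section{Empirical quantiles and their entropy}
\label{SecEntropy}

Fix $p\in(0,1]$, and let $K=\lceil Np\rceil$ and $f=f_{X,K}$. The empirical lower $C$-quantile of \cite{HK18,HK22} is
\[
Q=Q^-_{X,C}(p)=\cb{z\in\R^2\mid \forall s\in[0,1]\colon \#\{x\in X\mid \ell_x(s)\le\ell_z(s)\}\ge K}.
\]
The concave majorant of $f$ is denoted by $g$.

\begin{proposition}
\label{PropVertices}
(1) One has $Q=\{z\mid\ell_z\ge g\}$ and $\Int Q=\{z\mid\ell_z>g\}$. The hyperplanes which carry the $h\ge2$ edges of $Q$ are the $\Lambda(s,y)$ for the vertices $(s,y)$ of $g$.

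(2) Exactly $K-1$ data lines pass strictly below each vertex of $g$. One data line passes through it if $s\in\{0,1\}$, and two do otherwise.
\end{proposition}

{\sc Proof.} (1) The condition $z\in Q$ means $\ell_z\ge f$. Since $\ell_z$ is concave, this is equivalent to $\ell_z\ge g$. It suffices to require this inequality at the vertices of $g$, and no vertex can be omitted.

(2) At a vertex one has $f=g$, which settles the case $s\in\{0,1\}$. At any other vertex, $f\le g$ forces the slope of $f$ to decrease strictly. Hence $f$ is locally the minimum of two data lines, and these have the ranks $K$ and $K+1$. \pend

The data points whose lines pass through a vertex of $g$ are called \emph{defining}. To \emph{compute} $Q$ means to list its edges in order, each with the indices of its one or two defining points, sorted by slope. An H-representation and a V-representation then follow in time $O(h)$.

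\begin{definition}
\label{DefEntropy}
The \emph{excess} at $s\in[0,1]$ and the \emph{slack} of a point $x\in X\setminus\Int Q$ are
\begin{align*}
\exc(s)&=\#\cb{x'\in X\mid \ell_{x'}(s)\le g(s)}-K+1\in\{1,\ldots,N\},\\
\sigma(x)&=\min\cb{\exc(s)\mid s\in[0,1],\ \ell_x(s)=g(s)},
\end{align*}
where $\sigma(x)=N$ if $\ell_x$ does not meet $g$. The \emph{entropy} of $X$ at level $K$ is
\begin{equation}
\label{EqEntropy}
\Ent=\sum_{x\in X\setminus\Int Q}\log\frac{N}{\sigma(x)}\;+\;\min\sum_i n_i\log\frac{N}{n_i}.
\end{equation}
The minimum is taken over all partitions of $X\cap\Int Q$ into classes, of sizes $n_i$, each of which lies in a triangle contained in $Q$.
\end{definition}

A point outside $Q$ is therefore expensive if a tangent from it to $Q$ cuts off only slightly more than $K$ data points. The second term of \eqref{EqEntropy} is modeled on the structural entropy in \cite{ABC17}. Each point contributes at most $\log N$, so $\Ent\le N\log N$.

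The next definition describes the algorithms to which the lower bound applies.

\begin{definition}
\label{DefModel}
A \emph{test algorithm of order $\nu$} accesses its input $x^1,\ldots,x^N$ by two operations.

(a) A \emph{test} costs $1$. It returns the sign of a function of at most $\nu$ different input points which is affine in each of them.

(b) A \emph{read} costs $\log N$. It returns the coordinates of one input point.

All other computation is free, and each operation may depend in any way on the previous answers and on random choices. The output must be correct for every input in general position, whatever the random choices are.
\end{definition}

Without reads, these are the multilinear decision trees of \cite{ABC17}. Comparing $w^\top x^i$ with $w^\top x^j$, finding the orientation of three points and comparing the slopes of two connecting segments are covered by tests. Reads permit, in addition, arbitrary computations with selected points.

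\begin{theorem}
\label{ThmMain}
(1) There is a randomized algorithm which always computes $Q$ correctly and takes expected time $O(N+\Ent)$ for every $X$, every $K$ and every ordering of the input. It is a test algorithm of order $2$ with expected cost $O(N+\Ent)$.

(2) For every $\nu$ there is $c_\nu>0$ such that, for all $X$ and $K$, each test algorithm of order $\nu$ has expected cost at least $c_\nu(N+\Ent)$ on a uniformly random ordering of $X$.
\end{theorem}

The constants do not depend on $X$, $K$ or $C$. The algorithm in (2) may be chosen with knowledge of $X$. The two parts are proved in Sections \ref{SubSecQuantile} and \ref{SubSecLower}.

\begin{corollary}
\label{CorOutput}
The set $Q$ can be computed in expected time
\begin{equation}
\label{EqOutput}
O\bigl(N\log h+\min\{N,hK\}\log K\bigr).
\end{equation}
This is $O(N\log h)$ if $K\le N^{1-\eps}$ for a fixed $\eps>0$. The expected time is also $O(N+\kappa\log\kappa)$ with $\kappa=N-K+1$.
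\end{corollary}

{\sc Proof.} By Proposition \ref{PropVertices}, at most $n=\min\{N,h(K+1)\}$ data points lie outside $\Int Q$. They contribute at most
\[
n\log N=n\log(N/n)+n\log n\le O(N)+N\log h+n\log(K+1)
\]
to $\Ent$. The other points are covered by $O(h)$ triangles in $Q$ and contribute $O(N\log h)$. This gives \eqref{EqOutput}. If $K\le N^{1-\eps}$, then $hK\log K=O(N)$ for $h\le N^{\eps/2}$, and $\log K=O(\log h)$ otherwise.

Finally, all but at most $2\kappa$ lines are strictly below $g$ at both $0$ and $1$. Such lines have slack $N$, so $\Ent\le2\kappa\log N=O(N+\kappa\log\kappa)$. \pend

\section{The bivariate algorithms}
\label{SecAlg}

The quantile algorithm encloses $f$ in a band obtained from a sample and cuts this band into slabs. It solves a slab exactly only if the slab supports the current upper bound for $g$. The points needed for this are taken from a partition tree which is built on demand. The ingredients are provided first.

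\subsection{The band step}

Let $L$ be a set of $n$ data lines. A non-empty set $R\subseteq L$ is an \emph{$\eps$-approximation} if, for the convex hull of any four points of the $(s,y)$-plane, the fractions of lines of $R$ and of $L$ which meet it differ by at most $\eps$. Only $O(n^8)$ subsets of $L$ arise in this way, since the subset is determined by the faces of the arrangement which contain the four points. Two standard facts will be used.

\medskip
(A1) For fixed $\eps$, an $\eps$-approximation of size $O(1)$ can be computed deterministically in time $O(n)$ \cite{Mat95}.

(A2) A random subset of size $\lceil\eps^{-3}\rceil\le n$ fails to be an $\eps$-approximation with probability $O(n^8e^{-2/\eps})$. This follows from Hoeffding's inequality \cite{Hoe63} and a union bound.

\medskip
Let $1\le k\le n$. A \emph{band of width $t$} for $f_{L,k}$ over an interval consists of continuous functions $f^-\le f_{L,k}\le f^+$ and a subdivision of the interval into closed \emph{pieces}. On each piece, both functions are affine, and at most $t$ lines of $L$ meet the closed trapezoid between them.

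\begin{lemma}[the band lemma]
\label{LemBand}
Let $\eps n\ge1$. From an $\eps$-approximation $R$ of size $n'$, one obtains in time $O(n'^3)$ a band of width $21\eps n$ with at most $n'^2$ pieces. Moreover, either $f^+\equiv M$, or for each $s$ at least $k+\eps n$ lines of $L$ satisfy $\ell(s)\le f^+(s)$.
\end{lemma}

{\sc Proof.} Take $f^\pm=f_{R,i^\pm}$ with
\[
i^-=\lfloor(k/n-2\eps)n'\rfloor-1,\qquad i^+=\lceil(k/n+2\eps)n'\rceil,
\]
and cut the interval at all crossings of lines of $R$. If $i^-\ge1$, at most $i^-+1$ lines of $R$, and hence at most $k-\eps n$ lines of $L$, are on or below $f^-$ at any $s$. If $i^+\le n'$, at least $k+\eps n$ lines of $L$ are on or below $f^+$ in the same way.

A trapezoid is met by at most $i^+-i^-+1$ lines of $R$ over the interior of its piece, and by at most four others at its corners. These are at most $4\eps n'+8$ lines. Applying the approximation property to a point which lies on a line of $R$ and on no other data line gives $1/n'\le\eps+1/n\le2\eps$. Therefore, at most $(4\eps+16\eps+\eps)n$ lines of $L$ meet the trapezoid. \pend

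The next lemma shows that, on average, a line is relevant for only a few intervals. A related overtaking argument is used for planar shallow cuttings in \cite{CT16}.

\begin{lemma}[the counting lemma]
\label{LemCount}
Let $G$ be concave and continuous on $[0,1]$, and let $J_1,\ldots,J_m$ be closed subintervals with $\max J_i\le\min J_{i+1}$. Let $P$ be a finite set of lines. For each $i$, let a set $L_i\subseteq P$ and a function $\varphi_i$ on $J_i$ be given such that

(a) for each $s\in J_i$, at most $t$ lines of $P$ satisfy $G(s)\le\ell(s)\le\varphi_i(s)$,

(b) each $\ell\in L_i$ satisfies $\ell\ge G$ somewhere on $J_i$ and $\ell\le\varphi_i$ somewhere on $J_i$.

\noindent
Then $\sum_i\#L_i\le5\,\#P+4tm$.
\end{lemma}

{\sc Proof.} For each $\ell\in P$, fix a minimizer $s_\ell$ of $\ell-G$. We count the pairs $(\ell,i)$ with $\ell\in L_i$. Since $\{\ell<G\}$ is an interval, each line occurs in at most two pairs for which $\ell<G$ somewhere on $J_i$. Of its other pairs, set aside the first, the last, and the one with $s_\ell\in\Int J_i$. This accounts for at most $5\,\#P$ pairs.

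Consider a remaining pair with $J_i=[a,b]$ and $s_\ell\le a$. The line $\ell$ belongs to
\[
P_i=\cb{\ell'\in P\mid s_{\ell'}\le a,\ \ell'(a)\ge G(a)},
\]
and all lines of $P_i$ are on or above $G$ on $[a,1]$. The pair is not the last one of $\ell$. Hence (a) and (b) give points $s_1\in J_i$ and $s_2\ge b$ at each of which at most $t$ lines of $P_i$ are on or below $\ell$. A line which is on or below $\ell$ at $b\in[s_1,s_2]$ is so at $s_1$ or at $s_2$. Thus, at most $2t$ lines of $P_i$ are on or below $\ell$ at $b$. At most $2t$ members of $P_i$ have this property. The case $s_\ell\ge b$ is symmetric. \pend

\subsection{The level algorithm}

The following subroutine will be applied to the slabs. It also serves as a fallback.

\begin{proposition}
\label{PropLevel}
The concave majorant of a level of $n$ data lines over a closed interval can be computed deterministically in time $O(n\log(2n))$, together with the lines through its vertices.
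\end{proposition}

{\sc Proof.} For a one-point interval, this is a selection problem. Otherwise, we keep the notation $X$, $N$, $K$, $[0,1]$, $f$, $g$. The algorithm works in stages. Their parameter $t$ runs through the powers of $21$, from the first one with $t\ge N$ down to $1$.

At each stage, there is a concave piecewise affine function $G\le g$ and an ordered family of intervals $J$ with disjoint interiors, such that every vertex of $g$ lies over one of them. For each $J$, there is a partition $X=A_J\cup L_J\cup U_J$ with $k_J:=K-\#A_J\ge1$ such that

(i) $\#L_J\le210\,t$,

(ii) the lines of $A_J$ are strictly below $G$ on $J$,

(iii) at each $s\in J$, each line of $U_J$ is strictly above at least $k_J+t$ lines of $L_J$.

\noindent
Only $L_J$ and $k_J$ are stored. Initially, $G=-M$, $J=[0,1]$ and $L_J=X$.

Put $f_J=f_{L_J,k_J}$. By (iii), one has $k_J\le\#L_J$, and the $K$ lowest data lines at any $s\in J$ include at least $k_J$ lines of $L_J$. Hence $f_J\le f$ on $J$. By (ii), equality holds wherever $f\ge G$, and in particular at the vertices of $g$. So $g$ is the concave majorant of the functions $f_J$, and the lines through a vertex over $J$ belong to $L_J$. For $t=1$, each $f_J$ is found in constant time, and one scan gives $g$.

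Let $t\ge21$. For each $J$, apply (A1) and Lemma \ref{LemBand} with $\eps=t/(21\,\#L_J)\ge1/4410$. This gives a band $f_J^\pm$ of width $t$ with $O(1)$ pieces. Replace $G$ by the concave majorant of $G$ and all $f_J^-$. This preserves $G\le g$ and (ii). At any $s\in J$, at most $k_J-1+t$ lines of $L_J$ are on or below $f_J^+$. By (iii), the lines of $U_J$ are therefore strictly above $f_J^+$ on $J$. Together with (ii) and $G\ge f_J^-$, this yields
\begin{equation}
\label{EqThin}
\#\cb{\ell\in X\mid G(s)\le\ell(s)\le f_J^+(s)}\le t\qquad(s\in J).
\end{equation}

For a union $I$ of consecutive pieces of $J$, define
\begin{align*}
A_I&=A_J\cup\cb{\ell\in L_J\mid \ell<G\text{ on }I},\\
L_I&=\cb{\ell\in L_J\setminus A_I\mid \ell\le f_J^+\text{ somewhere on }I},
\end{align*}
and let $U_I$ consist of the other lines. For a single piece, the lines of $L_I$ meet its trapezoid, so $\#L_I\le t$. Group the pieces of $J$ from left to right, extending each group $I$ as long as $\#L_I\le10t$. If $\#A_I\ge K$, then $f<g$ on $I$, and the group is dropped. The other groups are the intervals of stage $t/21$.

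Conditions (i) and (ii) are clear. The lines of $U_I$ are strictly above $f_J^+$ on $I$. If there is such a line, then $f_J^+\not\equiv M$. At each $s\in I$, at least $k_J+t/21$ lines of $L_J$ are then on or below $f_J^+$. At most $k_J-k_I$ of them belong to $A_I$, and the others belong to $L_I$. This proves (iii).

It remains to count the intervals. Within each $J$, unite the first group with the second, the third with the fourth, and so on. Each such union $I$ has $\#L_I>10t$. If there are $m'$ unions in total, then \eqref{EqThin} and Lemma \ref{LemCount} give $10tm'\le5N+4tm'$. So $m'\le N/t$, and the number of intervals grows by at most $2N/t$. Summing over the previous stages shows that stage $t$ has $O(1+N/t)$ intervals, and $G$ always has $O(N)$ vertices.

The condition $\ell<G$ on $I$ needs to be checked only at the endpoints of $I$. Updating $G$ and evaluating it at the ends of all pieces are linear scans of sorted lists. Thus, each of the $O(\log(2N))$ stages takes time $O(N)$. \pend

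\subsection{The partition tree}
\label{SubSecTree}

Each node $v$ of the tree holds a non-empty set $X_v\subseteq X$ and has a \emph{cell} containing $X_v$. The cell of a leaf is a single data point. The cell of an inner node is an open convex polygon with at most four corners. The root holds $X$ and has the cell $\Delta_0$.

An inner node is \emph{expanded} as follows. If $\#X_v$ is below a suitable constant, its points become leaves. Otherwise, find two intersecting hyperplanes such that each of the four open quadrants contains at least one fifth of $X_v$. Intersect the quadrants with the cell, and cut the resulting polygons into trapezoids and triangles by vertical hyperplanes through their corners. The open parts which contain points of $X_v$ are the cells of the inner children. The $O(1)$ points of $X_v$ on the cuts become leaves.

The two hyperplanes can be found in expected time $O(\#X_v)$. Indeed, the ham sandwich theorem splits a random sample of $X_v$ into four open quadrants, each holding a quarter of the sample up to $O(1)$ points. For a large constant sample size, the same hyperplanes work for $X_v$ with probability at least $1/2$, because relative frequencies converge uniformly over all quadrants \cite{VC71}. One checks this by counting and repeats if necessary. An expansion thus uses $O(1)$ reads and $O(\#X_v)$ tests in expectation.

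The cells are nested, the depth is at most $1+\log N$, and each node has at most $\beta$ children for an absolute constant $\beta\ge2$. Put $\eta=4/5$. Since every hyperplane misses one of the four open quadrants, the following holds.

\medskip
(T) The inner nodes $j$ levels below $v$ whose cells meet a given hyperplane hold at most $\eta^j\,\#X_v$ points in total.

\medskip
In particular, a hyperplane meets the cells of at most $\sum_j\min\{\beta^j,\eta^jN\}=O(N^\alpha)$ inner nodes, where $\alpha=\log\beta/\log(\beta/\eta)<1$.

To relate the tree to the entropy, fix a minimizing partition in \eqref{EqEntropy}. Let $E(\rho)$ be the number of points $x\in X\setminus\Int Q$ with $\sigma(x)\le\rho$, and set
\[
\rho_j=\eta^{j/2}N,\qquad \omega_j=\rho_j+E(2\rho_j)+\sum_i\min\{n_i,3\eta^jN\}.
\]
A point $x$ is counted in $E(2\rho_j)$ for $O(1+\log(N/\sigma(x)))$ values of $j$. Moreover, $\sum_j\min\{n_i,3\eta^jN\}=O(n_i+n_i\log(N/n_i))$. Hence
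\begin{equation}
\label{EqOmega}
\sum_{j\ge0}\omega_j=O(N+\Ent).
\end{equation}

\begin{lemma}[the charging lemma]
\label{LemCharge}
Let $t=\eta^jN\ge8$, let $\hat G\le g$ be concave, and let $S\subseteq[0,1]$ be finite. Assume that each $s\in S$ satisfies
\[
\exc(s)\le t\qquad\text{and}\qquad\#\{\ell\in X\mid \hat G(s)\le\ell(s)\le g(s)\}\le t.
\]
Then $S$ can be covered by $O(\eta^{-j/2})$ closed intervals with the following property. Call an inner node of depth $j$ \emph{marked} if its cell contains a point $z$ such that $\hat G(s)\le\ell_z(s)\le g(s)$ for some $s$ in one of the intervals. Then the marked nodes hold $O(\omega_j)$ data points.
\end{lemma}

{\sc Proof.} The set $\{\ell=g\}$ is an interval or has at most two elements. So it has at most two ends, and the data lines give at most $2N$ ends. Sort them and cut $[0,1]$ at every $\lfloor\rho_j/2\rfloor$-th one. This gives $O(\eta^{-j/2})$ closed blocks. Over each of them, at most $\rho_j/2+4\le\rho_j$ data lines meet $g$. For every block which meets $S$, take the smallest interval $[s',s'']$ containing its points of $S$. On this interval,
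\begin{equation}
\label{EqBlock}
\exc(s)\le\exc(s')+\rho_j\le2\rho_j.
\end{equation}

First, consider the points of $X\cap\Int Q$. The cell of a marked node is open and contains a point outside $\Int Q$, so it is not contained in $Q$. If it holds a point of the $i$-th class, it meets one of the three hyperplanes bounding the triangle of this class. By (T), at most $\min\{n_i,3t\}$ points of the class lie in marked nodes.

Secondly, consider the points outside $\Int Q$ in the nodes marked by one interval $[s',s'']$. Take the four hyperplanes $\Lambda(s,\hat G(s))$ and $\Lambda(s,g(s))$ with $s\in\{s',s''\}$. If $s''<1$, add the hyperplane on which the slope of $\ell_z$ equals the right derivative of $g$ at $s''$. If $s'>0$, do the same with the left derivative at $s'$. Set aside the nodes whose cells meet one of these hyperplanes. They hold at most $6t$ points.

At $s'$, the lines of any other cell are all below $\hat G$, all between $\hat G$ and $g$, or all above $g$. The same is true at $s''$. Set aside the nodes for which the middle case occurs at $s'$ or $s''$. By assumption, they hold at most $2t$ points.

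\medskip
{\bf Claim.} Each point $x\notin\Int Q$ of a remaining node has $\sigma(x)\le2\rho_j$.

\medskip
Let $z$ and $s\in[s',s'']$ mark the node. The cell cannot be below $\hat G$ at both $s'$ and $s''$, since then $\ell_z(s)<\hat G(s)$. So it is above $g$ at one of these two points. If $\ell_x\le g$ somewhere on $[s',s'']$, then $\ell_x$ meets $g$ there, and the claim follows from \eqref{EqBlock}.

Otherwise, $\ell_x>g$ on $[s',s'']$, and the cell is above $g$ at both ends. Since $x\notin\Int Q$, one has $\ell_x\le g$ at some other point, say to the right of $s''$. The convex function $\ell_x-g$ then has a negative right derivative at $s''$. On the other hand, $\ell_z-g$ is non-positive at $s$ and positive at $s''$, so its right derivative at $s''$ is positive. Hence the cell meets the hyperplane which was added for $s''$. This contradiction proves the claim.

Over all intervals, $O(\eta^{-j/2}t)=O(\rho_j)$ points were set aside. The remaining points outside $\Int Q$ number at most $E(2\rho_j)$. \pend

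\subsection{The quantile algorithm}
\label{SubSecQuantile}

For $N$ below an absolute constant, use Proposition \ref{PropLevel}. Otherwise, set
\[
r=N^{(1-\alpha)/200},\qquad T=21N/r^2,\qquad \tau=21N/r^{13},
\]
and let $d$ be the largest integer with $\beta^{d+1}\le r$. Then $d=\Theta(\log N)$, there are at most $r$ nodes of depth at most $d$, and $\eta^dN\ge N/r\ge T\ge8$.

At the start, only the root of the tree exists. An inner node which has been created but not expanded is \emph{pending}. Whenever a node of depth $d$ is expanded, all its points are read and its whole subtree is built. So pending nodes have depth at most $d$. A data point is \emph{known} once its leaf exists, and every known point is read.

\medskip
{\bf Adaptive Quantile Algorithm.}

\medskip
{\bf Step 1 (slabs).} Draw and read two samples as in (A2), for $\eps=r^{-2}$ and $\eps=r^{-13}$. Apply the construction of Lemma \ref{LemBand} for the level $f$ to both. This gives a coarse band with $m=O(r^{12})$ pieces and a fine band with $O(r^{78})$ pieces. Let $f^-$ be the maximum of the two lower functions and $f^+$ the minimum of the two upper ones. Let $G$ be the concave majorant of $f^-$.

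In each coarse piece, take the smallest closed interval $J$ containing all its points with $f^+\ge G$, if there are any. These intervals are the \emph{slabs}. Let $c_J$ be the chord of $G$ over $J$, and let $u_J$ be the upper function of the coarse band on $J$. Put $\gamma_J:=u_J$ and declare all slabs untreated.

\medskip
{\bf Step 2 (search).} Let $\Gamma$ denote the concave majorant of the current functions $\gamma_J$. As long as an untreated slab $J$ has an endpoint $s_J$ with $u_J(s_J)=\Gamma(s_J)$, treat it as follows.

\smallskip
(a) As long as a pending cell contains a point whose line meets $c_J$ over $J$, expand its node. Afterwards, the lines of each pending cell are all strictly below $c_J$ on $J$ or all strictly above it. Cells of the second kind are called \emph{upper}.

\smallskip
(b) Let $A_J$ be the set of all data lines strictly below $c_J$ on $J$, and put $k_J=K-\#A_J$. If $k_J\le0$, discard $J$ and $\gamma_J$. Otherwise, find
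\[
L_J=\cb{\ell\in X\setminus A_J\mid \ell\text{ is known and }\ell\le f^+\text{ somewhere on }J}.
\]
Let $\gamma_J$ be the concave majorant of $f_{L_J,k_J}$ over $J$, computed by Proposition \ref{PropLevel}.

\smallskip
(c) Look for a vertex $(s,y)$ of $\gamma_J$ and an upper cell $\Delta$ with $\inf_{z\in\Delta}\ell_z(s)<y$. If there are none, $J$ is finished. Otherwise, keep this $s$, expand the upper cell for which the infimum is smallest, and return to (b).

\medskip
{\bf Step 3 (verification).} Reject unless $\Gamma$ is defined on all of $[0,1]$ and each of its vertices $(s,y)$ satisfies $y\le f^+(s)$.

Let $F_0$ consist of the root. Given a set $F_j$ of nodes, let $S_j$ be the set of all $s\in[0,1]$ for which the nodes of $F_j$ with cells contained in $\{z\mid\ell_z(s)\le\Gamma(s)\}$ hold fewer than $K$ points. For $j=0,\ldots,d$, obtain $F_{j+1}$ from $F_j$ as follows. Take every inner node of depth $j$ whose cell meets $\Lambda(s,\Gamma(s))$ for some $s\in S_j$. Expand it if it is pending, and replace it by its children, or by all leaves below it if $j=d$. Reject unless $S_{d+1}=\emptyset$.

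\medskip
{\bf Step 4 (output).} After a rejection, read all points and apply Proposition \ref{PropLevel}. Otherwise, return the vertices of $\Gamma$ and the known lines through them.

\medskip
The samples are called \emph{good} if both are approximations of the stated accuracy. The bands then have the widths $T$ and $\tau$.

\begin{lemma}
\label{LemCorrect}
(1) The output is always correct.

(2) If the samples are good, then $\Gamma\ge g$ throughout Step 2, $\Gamma=g$ at its end, and no rejection occurs.

(3) If the samples are good, then each cell expanded in (a) or (c) for a slab $J$ contains a point $z$ such that
\begin{equation}
\label{EqWitness}
c_J(s)\le\ell_z(s)\le\min\{g(s),u_J(s)\}\quad\text{for some }s\in J.
\end{equation}
\end{lemma}

{\sc Proof.} We begin with two observations which do not depend on the samples.

First, let $(s,y)$ be a vertex of $\gamma_J$ in (c), and assume $f(s)<y$ and $f(s)\le f^+(s)$. At least $K$ lines are on or below $f$ at $s$. At most $K-k_J$ of them are in $A_J$, and fewer than $k_J$ are in $L_J$. Any further one cannot be known, since it would then be in $L_J$. Hence
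\begin{equation}
\label{EqMissing}
\text{some upper cell holds a data point $x$ with }\ell_x(s)\le f(s).
\end{equation}

Secondly, the sets $S_j$ decrease because the cells are nested. Therefore, for $s\in S_j$, each inner node of $F_j$ whose cell meets $\Lambda(s,\Gamma(s))$ has depth $j$. Otherwise, it would have been replaced earlier. For $j=d+1$ there is no such node, so $S_{d+1}=\{f>\Gamma\}$. For $j\le d$, property (T) gives
\begin{equation}
\label{EqVerify}
\#\cb{\ell\in X\mid\ell(s)\le\Gamma(s)}\le K-1+\eta^jN\qquad(s\in S_j).
\end{equation}

(1) Assume that no rejection occurs. Then $f\le\Gamma$. Each vertex $(s,y)$ of $\Gamma$ is a vertex of $\gamma_J$ for a finished slab $J$, and $y\le f^+(s)$. If $f(s)<y$, then \eqref{EqMissing} would have prevented $J$ from being finished. So all vertices of $\Gamma$ lie on $f$, and $\Gamma=g$.

When $J$ was finished, the lines in upper cells were strictly above $y$ at $s$, because the cells are open. So were the known lines outside $A_J\cup L_J$. Of the $K-1$ lines strictly below $(s,y)$, fewer than $k_J$ are in $L_J$, so they include all of $A_J$. Thus, the lines through $(s,y)$ are in $L_J$ and are known.

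(2) Now $f^-\le f\le f^+$ and $c_J\le G\le g$. At a vertex of $g$, one has $f^+\ge f=g\ge G$, so the vertex lies over a slab $J$. Exactly $K-1$ lines are strictly below it, and they include $A_J$. Hence $J$ is not discarded, and fewer than $k_J$ lines of $L_J$ are strictly below the vertex. So every version of $\gamma_J$, including $u_J$, passes on or above it. This proves $\Gamma\ge g$. By \eqref{EqMissing}, the vertices of $\gamma_J$ for a finished slab are on or below $f$. Hence $\Gamma=g$ at the end, and all checks of Step 3 succeed.

(3) At the endpoints of $J$ one has $c_J=G\le f^+\le u_J$. So $c_J\le\min\{g,u_J\}$ on $J$, which settles (a). Let $\Delta$ be expanded in (c) for the vertex $(s,y)$. Then $\inf_{z\in\Delta}\ell_z(s)<f(s)$. This is clear if $f(s)\ge y$. If $f(s)<y$, it follows from \eqref{EqMissing}, the openness of the cells and the choice of $\Delta$. Since $\Delta$ is upper and $f\le\min\{g,u_J\}$, we obtain \eqref{EqWitness}. \pend

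\begin{lemma}
\label{LemWeight}
Assume that the samples are good. For $0\le j\le d$, let $W_j$ be the number of points held by the expanded nodes of depth $j$. Then $W_j=O(\omega_j)$.
\end{lemma}

{\sc Proof.} For Step 3, let $S$ contain one suitable $s\in S_j$ for each replaced node of depth $j$. By \eqref{EqVerify} and $\Gamma=g$, Lemma \ref{LemCharge} applies with $\hat G=g$, and all these nodes are marked.

For Step 2, let $\hat G$ be obtained from $G$ by replacing it with $c_J$ on every slab $J$. This function is concave, and $\hat G\le g$. Let $\Theta_J$ be the part of the coarse trapezoid over $J$. It contains the graphs of $f$ and $c_J$ over $J$, and it is met by at most $T\le\eta^jN$ data lines.

Let $S$ consist of the points $s_J$ of the treated slabs. Since $\Gamma\ge g$, one has $g(s_J)\le u_J(s_J)$. Thus, the graphs of $f$, $\hat G$ and $g$ all lie in $\Theta_J$ at $s_J$, and the assumptions of Lemma \ref{LemCharge} hold.

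If a treated slab is contained in one of the intervals from that lemma, then the nodes of depth $j$ expanded for it are marked, by \eqref{EqWitness}. Every other treated slab contains an endpoint of such an interval, so there are $O(\eta^{-j/2})$ of them. Let $J$ be one. By \eqref{EqWitness}, a cell expanded for $J$ contains a point whose line meets $\Theta_J$. Either the cell meets $\Lambda(s,y)$ for one of the four corners $(s,y)$ of $\Theta_J$, or all its lines meet $\Theta_J$. At depth $j$, these cells hold at most $4\eta^jN+T\le5\eta^jN$ points. The total over these slabs is $O(\rho_j)$. \pend

{\sc Proof of Theorem \ref{ThmMain} (1).} Correctness is Lemma \ref{LemCorrect} (1). For any samples, the expected time and cost are polynomial in $N$. By (A2), the probability that they are not good is smaller than any power of $1/N$. We may therefore assume that they are good.

\emph{The tree.} Let $P$ be the set of points known at the end. One has $\#P\le r+W_d$ and $W_0\ge\ldots\ge W_d$. Since $d=\Theta(\log N)$, Lemma \ref{LemWeight} and \eqref{EqOmega} give
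\begin{equation}
\label{EqBudget}
\sum_{j\le d}W_j+\#P\log N=O(N+\Ent).
\end{equation}
This bounds the expected time for all expansions, including the subtrees below depth $d$.

\emph{Selecting slabs and cells.} Step 1 takes time $O(N)$. Store each $\gamma_J$ as a sorted array. Whether an endpoint of the graph of $u_J$ lies on $\Gamma$ is decided by the tangents from it to the at most $m$ graphs, which are found by binary search. All choices of slabs thus take time $O(m^3\log N)$.

Apart from expansions, (a) takes time $O(r)$ per slab. One execution of (c) takes time $O(r\log N)$, with one binary search for each corner of an upper cell. Each return to (b) follows an expansion. So there are at most $r$ returns altogether, and at most $m+r$ executions of (b) and (c).

\emph{Finding $\#A_J$ and $L_J$.} The geometric conditions in (b) depend only on the position of a point relative to $q=O(r^{78})$ hyperplanes. These belong to the ends of the graph of $c_J$ and to the ends and breakpoints of the graph of $f^+$ over $J$. Visit all existing nodes of depth at most $d$, and visit a deeper node only if the cell of its parent meets one of these hyperplanes. At a node where the traversal stops, all points are in $A_J$, or all are in $L_J$, or none is in either. For pending nodes, this follows from (a). Hence the time is $O(qr+q^2N^\alpha+\#L_J)$. Over all executions, the first two terms sum to $O(r^{168}N^\alpha)=O(N)$.

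\emph{Computing $\gamma_J$.} Each line of $L_J$ meets $\Theta_J$, so $\#L_J\le T$. The executions of (b) which are not the last one for their slab therefore take time $O(rT\log N)=O(N)$. For the last executions, apply Lemma \ref{LemCount} with $G$, $P$, $\varphi_i=f^+$ and $t=\tau$. Its condition (a) holds since $G\ge f^-$. Its condition (b) holds since a line outside $A_J$ is on or above $c_J=G$ at an endpoint of $J$. We obtain
\[
\sum_J\#L_J\le5\,\#P+4\tau m=O(\#P+N/r).
\]
By Proposition \ref{PropLevel} and \eqref{EqBudget}, the time for all $\gamma_J$ is $O(N+\Ent)$. The final $\Gamma$ is formed and compared with $f^+$ by linear scans.

\emph{Verification and output.} For a leaf or a corner $z$ of a cell, the intervals $\{\ell_z\le\Gamma\}$ and $\{\ell_z<\Gamma\}$ are found by binary search. Sorting their endpoints gives $S_j$ and the nodes to be replaced in time $O(\#F_j\log N)$. One has $\#F_j\le r$ for $j\le d$ and $\#F_{d+1}\le r+\#P$. The same binary searches, applied to all known lines, identify the defining points. All this is covered by \eqref{EqBudget}.

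Finally, $\Delta_0$ and $M$ are found with $O(N)$ comparisons of coordinates and four reads. After that, the algorithm accesses the input only through the samples, the expansions and the known points. By \eqref{EqBudget}, its expected cost as a test algorithm is $O(N+\Ent)$. \pend

\subsection{Optimality}
\label{SubSecLower}

As in \cite{ABC17}, the input points are moved down a partition tree until each test is decided. The additional task here is to recover the slacks from the final cells.

\medskip
{\sc Proof of Theorem \ref{ThmMain} (2).} By fixing the random choices, we may assume that the algorithm is deterministic. Let $\bar c$ be its average cost over the $N!$ orderings of $X$. We show $N=O(\bar c)$ and $\Ent=O(\bar c+N)$, with constants depending on $\nu$.

\emph{Defining points.} Let $h'$ be their number. The output determines their positions in the input, for which there are $N!/(N-h')!\ge(N/e)^{h'}$ equally likely possibilities. On orderings of $X$, an operation of cost $c$ has at most $3^c$ answers. So Kraft's inequality gives
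\begin{equation}
\label{EqKraft}
\bar c\ge h'\log_3(N/e).
\end{equation}
The defining points thus contribute $O(\bar c+N)$ to $\Ent$. We also record the following fact.

\medskip
(M) Suppose that non-defining points are moved, preserving general position and all answers received by the algorithm. Then $g$ is unchanged. If only one point is moved, it stays on its side of each edge hyperplane of $Q$.

\medskip
Indeed, the output and the defining points are unchanged, and they determine $g$. The second assertion follows from Proposition \ref{PropVertices} (2). By (M), each non-defining point occurs in some operation of every run. So $\nu\bar c\ge N-h'$, which together with \eqref{EqKraft} proves $N=O(\bar c)$.

\emph{Simulation.} Fix a completely expanded tree for $X$. Draw $y^1,\ldots,y^N$ independently and uniformly from $X$, and run the algorithm on this sequence. Stop if its next operation is undefined or would raise the cost above $2\bar c$. For each $i$, keep a pointer to a node on the path from the root to the leaf $y^i$. All pointers start at the root.

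A read moves the corresponding pointer to its leaf. For a test with function $\phi$, make \emph{attempts} until the sign of $\phi$ is constant on the product of the cells of its arguments. An attempt moves each of their pointers down by $j_0$ levels, or to its leaf if that is reached earlier. Here, $j_0$ is a constant with $\nu4^{\nu-1}\eta^{j_0}\le1/100$. Given the history, the $y^i$ are independent, and each is uniform on the set held by its current node.

\medskip
{\bf Claim.} Given the history, an attempt leaves the sign undecided with probability at most $1/100$.

\medskip
Each value of $\phi$ on a product of cells is a convex combination, with positive weights, of its values at all tuples of corners. The only corner of a leaf is its point. If the sign is undecided, both a positive and a negative value therefore occur at such tuples. Choose $\theta>0$ below all non-zero values of $|\phi|$ at tuples of corners of the tree. Then $\phi-\theta$ vanishes at no such tuple and still takes both signs.

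Passing from one tuple to the other, one argument at a time, we find an index $i$ and corners of the other cells for which $\phi-\theta$ changes sign on the $i$-th cell. This cell then meets the zero hyperplane of an affine function. There are at most $\nu$ choices of $i$ and, given the other cells, at most $4^{\nu-1}$ choices of corners. By independence and (T), each choice has probability at most $\eta^{j_0}$. This proves the claim.

Put $n=\lceil4\bar c\rceil+N$. At most $2\bar c$ attempts succeed. So more than $n$ attempts occur only if at least half of the first $n$ fail. This has probability at most $2^n100^{-n/2}\le5^{-N}$. On the other hand, by Markov's inequality, the sequence is an ordering of $X$ of cost at most $2\bar c$ with probability at least $N!/(2N^N)\ge e^{-N}/2>5^{-N}$.

Hence there is an ordering of $X$ on which the algorithm finishes and the depths of the final pointers sum to $O(\bar c+N)$. Fix it. Moving the points within their final cells changes no answer, so (M) applies to such moves.

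\emph{The final cells.} Group the non-defining points by their final node $v$, and let $n_v$ be the sizes of these classes. The numbers $q_v=\frac12(2\beta)^{-\mathrm{depth}(v)}$ have sum at most $1$. From $n_v\log(Nq_v/n_v)\le Nq_v\log e$, we get
\begin{equation}
\label{EqClasses}
\sum_vn_v\log\frac N{n_v}\le\sum_vn_v\log\frac1{q_v}+N\log e=O(\bar c+N).
\end{equation}
It suffices to show that each class contributes at most $n_v\log(N/n_v)+O(n_v)$ to $\Ent$. This is clear for a leaf. Let $v$ be an inner node with cell $\Delta$. By (M), $\Delta$ meets no edge hyperplane of $Q$. If $\Delta\subseteq Q$, the class is covered by two triangles in $Q$, and we are done.

Otherwise, all lines of $\Delta$ pass strictly below one vertex $(s_0,g(s_0))$. Let $\rho<N$, and consider the points $x$ of the class for which there is $s_x>s_0$ with $\ell_x(s_x)=g(s_x)$ and $\exc(s_x)\le\rho$. If there are any, let $s$ be the smallest of the chosen $s_x$. Since $\{\ell_x\le g\}$ is an interval, all these points satisfy $\ell_x(s)\le g(s)$.

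The open cell $\Delta$ meets $\Lambda(s,g(s))$. So all these points can be moved within $\Delta$, preserving general position, until their lines are strictly above $g$ at $s$. By (M), $g$ is unchanged, and at least $K$ lines must remain on or below it at $s$. Hence fewer than $\exc(s)\le\rho$ points were moved.

The same argument applies to the left of $s_0$. Thus, at most $2\rho$ points of the class have slack at most $\rho$, which is trivially true for $\rho=N$ as well. The $i$-th smallest slack in the class is therefore at least $i/2$, and the class contributes at most
\[
\sum_{i=1}^{n_v}\log\frac{2N}{i}\le n_v\log\frac{2eN}{n_v}.
\]
Together with \eqref{EqKraft} and \eqref{EqClasses}, this proves $\Ent=O(\bar c+N)$. \pend

\subsection{Computing Tukey depth regions}

Let $D_K$ be the set of all $z\in\R^2$ such that every closed halfspace containing $z$ contains at least $K$ data points. As in \cite{HK22}, choose three cones whose duals cover the plane. Then $D_K$ is the intersection of the three quantile sets of level $K$. Assume general position with respect to all three cones.

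\begin{corollary}
\label{CorTukey}
Let $h$ be the number of edges of $D_K$, and put $h=2$ if $D_K$ has no interior. Then $D_K$ can be computed in expected time $O(N\log h+\min\{N,hK\}\log K)$.
\end{corollary}

{\sc Proof.} Three convex polygons can be intersected in linear time. So it suffices to bound the entropy for each of the three cones, although their quantile sets may have more than $h$ edges.

Assume $\Int D_K\neq\emptyset$. Each edge of $D_K$ lies on an edge of one of the quantile sets. By Proposition \ref{PropVertices}, at most $\min\{N,h(K+1)\}$ data points lie outside $\Int D_K$. Each of them contributes at most $\log N$. The others are covered by $O(h)$ triangles in $D_K$, and these lie in all three quantile sets. The estimate in the proof of Corollary \ref{CorOutput} now applies.

If $\Int D_K=\emptyset$, the open halfspaces given by the edges of the three quantile sets have no common point. By Helly's theorem, this is already true for three of them. Then $N\le3(K+1)$, and the bound follows from $\Ent\le N\log N$. \pend

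\section{Examples}
\label{SecEx}

\begin{example}
\rm The bounds of Corollary \ref{CorOutput} are sharp for test algorithms. Let $h\ge2$ and $hK\le N$. Rescale the parameter interval to $[0,h-1]$, and let $\gamma$ be the piecewise affine interpolant of $-s^2$ at the integers. Choose
\[
0<a_1<b_1<a_2<\ldots<a_{K-1}<b_{K-1}<1.
\]
Take the $h-1$ lines which carry the edges of $\gamma$ over $[0,h-1]$. For $0\le i<h$ and $1\le j<K$, add the line which meets $\gamma$ at $i-1+a_j$ and $i+b_j$. Shift these abscissas slightly to obtain general position.

At each $s$, either $K$ or $K+1$ of these $hK-1$ lines are on or below $\gamma$. Exactly $K-1$ are strictly below each vertex. Hence $g=\gamma$, the quantile set has $h$ edges, and all these points have slack at most $2$.

Cut off pairwise disjoint caps from $Q$ at its $h-1$ vertices, and distribute the remaining points evenly over their interiors. This changes neither $Q$ nor the slacks. A triangle in $Q$ which meets a cap has a corner in it. So it contains $O(N/h)$ of the new points, and
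\[
N+\Ent=\Omega(N\log h+hK\log K).
\]
If $K\le N/2$ and $hK>N$, the construction with $\lfloor N/K\rfloor$ edges gives $\Omega(N\log N)$. Thus, for all $K\le N/2$ and $2\le h\le N$, the bound \eqref{EqOutput} is the worst-case complexity for quantile sets with at most $h$ edges.

For $N/2<K<N$, use the construction with two edges, level $N-K$ and $2(N-K)$ points, and add $2K-N$ lines far below. This gives the matching bound $\Omega(N+\kappa\log\kappa)$.
\end{example}

\begin{example}
\rm Let $X$ be a sample from the bivariate standard normal distribution, let $C=\R^2_+$ with the unit vectors as $v^1,v^2$, and fix $p\in(0,1)$. The optimal expected cost is $\Theta(N\log N)$ for $p\le1/2$ and $\Theta(N)$ for $p>1/2$. Corollary \ref{CorOutput} only gives $O(N\log N)$ in both cases.

To see this, put $\theta=N^{-1/3}$. For large $N$, with probability at least $1-1/N$, the empirical and the true measure differ by at most $\theta$ on all intersections of two halfspaces \cite{VC71}. The complementary event contributes $O(\log N)$ to the expected entropy and can be ignored. Let $c$ be the $p$-quantile of the standard normal law. Then $f(s)=c\|w(s)\|+O(\theta)$ uniformly in $s$.

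If $p\le1/2$, the function $c\|w(s)\|$ is concave. So $g=f+O(\theta)$, and $\exc(s)=O(\theta N)$ for all $s$. A fixed positive fraction of the points satisfy $x_1<c-1$ and $x_2>c+1$, and their lines cross $g$. Hence $\Ent=\Theta(N\log N)$.

If $p>1/2$, the function $c\|w(s)\|$ is strictly convex and equals $c$ at both ends. So $g=c+O(\theta)$, and
\[
\exc(s)\ge N\bigl(c'\min\{s,1-s\}-O(\theta)\bigr)
\]
for some $c'>0$. A line with slack at most $\rho$ therefore meets a rectangle of width $O(\rho/N+\theta)$ and height $O(\theta)$ at $(0,c)$ or $(1,c)$. These events have probability $O(\rho/N+\theta)$, and the complement of each is a union of two intersections of two halfspaces. Thus $E(\rho)=O(\rho+\theta N)$, and the first term of \eqref{EqEntropy} is at most $\sum_{0\le j\le\log N}E(2^{-j}N)=O(N)$. All but $O(\theta N)$ points of $X\cap\Int Q$ lie in a translate of $\R^2_+$ contained in $Q$, and hence in one triangle in $Q$. So the second term is $O(N)$ as well.
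\end{example}

\section{Conclusions}

For bivariate data in general position, $N+\Ent$ is the complexity of a cone quantile in the sense of Theorem \ref{ThmMain}, and one algorithm attains it for all data sets and levels. An independent sample arrives in random order. Hence this algorithm is also optimal on average, among test algorithms of any fixed order, for every distribution with a density.

The result is asymptotic. The constants in Section \ref{SubSecQuantile} were chosen for a short proof, and no claim about practical speed is made. For Tukey regions, only the upper bound of Corollary \ref{CorTukey} is asserted. It remains open whether the time $O(N+\Ent)$ can be achieved deterministically for every input order, and how the entropy should be defined for data with ties.

\end{document}
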